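# The Approximability of Accuracy at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy at the top problem of Boyd, Cortes, Mohri and Radovanovic is an SVM problem on a balanced sample, with the offset required to equal the top $\tau$-quantile of the scores. We determine how well its objective can be minimized in polynomial time, for each fixed rational $\tau\le 1/2$ and with the dimension part of the input. One quadratic program followed by a rescaling achieves a value at most $g_\tau(\mathrm{OPT})$, for an explicit function $g_\tau$. Improving on this curve by a constant at any point is NP-hard. In particular, unless P = NP, the best approximation ratio for $\tau<1/2$ is $(2-2\tau)/(1-2\tau)$. For $\tau<1/2$ we also determine the best ratio in two further settings: when the algorithm may move the level within a fixed interval around $\tau$ in $(0,1/2]$, and when the hinge loss is replaced by any convex non-increasing loss vanishing at infinity.

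## 1 Introduction

When only the first results of a ranking are inspected, it is natural to train the scoring function for that part of the list. Boyd, Cortes, Mohri and Radovanovic [5] formalized this goal as *accuracy at the top* (AATP). They minimize a regularized hinge loss in which margins are measured from the top $\tau$-quantile of the scores. The loss is convex, but the dependence of the quantile on the weights makes the problem non-convex. Their method solves one quadratic program (QP) per training point and selects one of the solutions. It is described as approximate, with no bound on its distance from the optimum.

Later work addressed the non-convexity with gradient methods that recompute, smooth or implicitly differentiate the threshold [9, 15, 14], or by passing to a different, convex objective [12, 1]. To our knowledge, neither a nontrivial approximation guarantee nor a hardness result has been published for the objective of [5].

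Hardness is known for several neighboring problems. Minimizing the zero-one loss of a halfspace is hard [10, 4, 8], and [12] notes that this extends to precision at the top. These results concern the very loss that the surrogate is meant to avoid. Hinge loss minimization under a non-discrimination constraint is hard under an assumption on random XOR formulas [18]. For chance-constrained covering problems, [19] proves inapproximability and gives a bicriteria algorithm that, like ours, rescales the solution of a convex relaxation. Finally, [3] compares convex losses through their guarantees on the classification error. None of these results determines the approximability of AATP.

We determine it completely for $\tau\le 1/2$. For every value of the optimum, we identify the best value that a polynomial-time algorithm can guarantee unless P = NP, and we attain it with a single QP. For example, the fraction of the available improvement over $\mathbf w=0$ that can be guaranteed is exactly $2\tau/(1+2\tau)$, which is less than 2% at $\tau=1\%$. The lower bounds apply to the method of [5], with any efficient rule for selecting among its candidates. All our results are worst-case statements about the training objective in unrestricted dimension. They are not bounds on test precision.

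Section 2 fixes the notation. Section 3 presents the algorithm and its guarantee, and Section 4 proves the matching lower bound. Section 5 gives the optimal ratio for other convex losses. It also shows that, for data in the unit ball and under the Exponential Time Hypothesis (ETH), beating this ratio takes time $|S|^{\Theta(1/\lambda)}$, where $|S|$ is the input size and $\lambda$ is the regularization weight.

## 2 Preliminaries

As in [5], a sample $S$ consists of $m$ pairs, each made of a non-preferred and a preferred item. We list its $n=2m$ points as $\mathbf z_1,\ldots,\mathbf z_n\in\mathbb Q^N$. The label $y_i$ is $+1$ for preferred (*positive*) points and $-1$ for the others (*negative* points). Repetitions are allowed.

The *mass* of a set of sample points is its size divided by $n$. We write $\mathbb E$ for the sample average and split it as $\mathbb E=\mathbb E_++\mathbb E_-$ according to the label, so that $\mathbb E_+[1]=\mathbb E_-[1]=1/2$. We also write $(u)_+=\max(u,0)$.

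A *level* is a number $\tau\in(0,1/2]$ such that $\tau n$ is an integer. The quantile $q_\tau(\mathbf w)$ is the $(\tau n)$-th largest of the scores $\mathbf w\cdot\mathbf z_i$, which agrees with the convention of [5]. It satisfies $q_\tau(s\mathbf w)=s\,q_\tau(\mathbf w)$ for $s\ge0$. Throughout, we let
$$a=\tfrac12-\tau .$$

The *top set* $T$ consists of $\tau n$ points with the highest scores, with ties broken arbitrarily. If $f$ is the mass of the negative points in $T$, then the positive points in $T$ have mass $\tau-f$, the positive points outside $T$ have mass $a+f$, and the negative points outside $T$ have mass $1/2-f$.

We use three known results.

**Quadratic programming [13].** Convex QPs with rational data can be solved exactly in polynomial time.

**Label Cover [2, 17].** An instance is a bipartite graph with a map $\pi_e\colon[R]\to[R]$ for each edge $e=(v,v')$. A labeling of the vertices by elements of $[R]$ satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. For every $\eta>0$, there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$ of them.

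**Independent Set [7].** Under ETH, there is no computable function $h$ such that the existence of an independent set of size $k$ in a graph with vertex set $V$ can be decided in time $h(k)|V|^{o(k)}$.

## 3 Approximating accuracy at the top

### 3.1 Problem formulation and algorithm

Let $C>0$ be the trade-off parameter of [5] and let $\lambda=1/(2Cn)$. After division by $Cn$, Problem (1) of [5] is the minimization of
$$F_\tau(\mathbf w)=\lambda\|\mathbf w\|^2+\mathbb E\Big[\big(1-y(\mathbf w\cdot\mathbf z-q_\tau(\mathbf w))\big)_+\Big]. \tag{1}$$
Let $\mathrm{OPT}$ be its minimum. We have $F_\tau(0)=1$, and each positive point outside $T$ has loss at least $1$. Hence $a\le\mathrm{OPT}\le1$.

Our results are expressed through the following continuous function on $[a,1]$:
$$
g_\tau(c)=\begin{cases}
1-\tau & \text{if } a\le c\le \frac{3a}{2},\\[4pt]
\dfrac{1+c}{2}+\dfrac{a^2}{8(c-a)} & \text{if } \frac{3a}{2}<c\le 1-\frac a2,\\[8pt]
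1-\dfrac{\tau(1-c)}{c-a} & \text{if } 1-\frac a2<c\le 1 .
\end{cases} \tag{2}
$$

The algorithm replaces the quantile by a free offset $b$ and keeps one convex consequence of the quantile constraint. With $u=\mathbf w\cdot\mathbf z-b$, define
$$G(\mathbf w,b)=\lambda\|\mathbf w\|^2+\mathbb E_-[(1+u)_+]+\max\Big\{\mathbb E_+[(1-u)_+],\ a+\mathbb E_+[(-u)_+]\Big\}. \tag{3}$$
With slack variables, minimizing $G$ is a convex QP. The algorithm has two steps.

1. Find a minimizer $(\mathbf w,b)$ of $G$, and compute $q=q_\tau(\mathbf w)-b$.
2. Return $\widehat{\mathbf w}=s\mathbf w$, where $s=1/(1+\max(1,|q|))$.

To see that (3) is a relaxation, note that $(1-u)_+-(-u)_+$ is non-negative and equals $1$ when $u\le0$. If $b=q_\tau(\mathbf w)$, then positive points of mass at least $a$ have $u\le 0$. The first term of the maximum is then the larger one, so $G(\mathbf w,q_\tau(\mathbf w))=F_\tau(\mathbf w)$. Therefore
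$$a\le\min G\le\mathrm{OPT}. \tag{4}$$

### 3.2 Analysis of the algorithm

We first give a variational description of $g_\tau$. For $c\in[a,1]$, let
$$\Psi_c(s,f)=sc+2(1-s)(a+f)+\tau-f=1-s(1-c)-(1-2s)(\tau-f). \tag{5}$$

**Lemma 1** *Let $\beta=c-a$. The maximum of $\Psi_c(s,f)$ over $0\le s\le 1/2$ and $0\le f\le\min(\tau,s\beta)$ equals $g_\tau(c)$, and it is attained at a point with $f=s\beta$. The function $g_\tau$ is non-decreasing, and*
$$\frac{1+c}{2}\le g_\tau(c)\le\min\Big\{1-\tau+\frac\beta2,\ \ 1-\frac{2\tau}{1+2\tau}(1-c)\Big\}. \tag{6}$$

*Proof.* By (5), $\Psi_c$ is non-decreasing in $f$, and $\Psi_c(s,\tau)$ is non-increasing in $s$. We may therefore restrict attention to $f=s\beta\le\tau$, where
$$\Psi_c(s,s\beta)=1-\tau+s(2\beta-a)-2\beta s^2 .$$
If $\beta\le a/2$, this is largest at $s=0$. Otherwise it is largest at $s=\min\{\frac12-\frac a{4\beta},\frac\tau\beta\}$, and the first entry is the minimum exactly when $c\le1-a/2$. Substitution gives (2).

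Both $\Psi_c$ and its domain increase with $c$, so $g_\tau$ is non-decreasing. The lower bound in (6) is the value $\Psi_c(1/2,0)$. The first upper bound follows from $2\beta s(1-s)\le\beta/2$.

For the second upper bound, note that $2\tau/(1+2\tau)=\tau/(1-a)$. On $[1-a/2,1]$ the last formula of (2) applies, and the bound follows from $c-a\le1-a$. On $[a,1-a/2]$ the function $g_\tau$ is convex, being first constant and then convex and non-decreasing. The bound is affine in $c$ and holds at both ends of this interval, so it holds throughout. □

**Theorem 1** *For every sample, every level $\tau$ and every $\lambda>0$, the algorithm returns a vector with $F_\tau(\widehat{\mathbf w})\le g_\tau(\mathrm{OPT})$.*

*Proof.* Let $c=G(\mathbf w,b)$. By (4) and the monotonicity of $g_\tau$, it suffices to prove $F_\tau(\widehat{\mathbf w})\le g_\tau(c)$.

Let $T$ be the top set of $\mathbf w$, so that $u\ge q$ on $T$ and $u\le q$ outside $T$. Let $f$ be the mass of the negative points in $T$. Write $\ell=(1-yu)_+$ for the loss of a point under $(\mathbf w,b)$, and $\ell'=(1-ys(u-q))_+$ for its loss in $F_\tau(\widehat{\mathbf w})$. By (3),
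$$\lambda\|\mathbf w\|^2+\mathbb E[\ell]\le c,\qquad \mathbb E_-[\ell]\le c-a. \tag{7}$$

Let $\sigma=q/\max(1,|q|)\in[-1,1]$. Then $s(u-q)=su+(1-s)(-\sigma)$, and convexity gives
$$\ell'\le s\ell+(1-s)(1+y\sigma). \tag{8}$$
We also have $\lambda\|\widehat{\mathbf w}\|^2\le s\lambda\|\mathbf w\|^2$. There are three cases.

*Case $|q|\le1$.* Here $s=1/2$. Since $\mathbb E[y]=0$, averaging (8) gives $F_\tau(\widehat{\mathbf w})\le(1+c)/2\le g_\tau(c)$.

*Case $q>1$.* Here $\sigma=1$. We use $\ell'\le1$ for the positive points in $T$, and (8) for all other points. This gives
$$F_\tau(\widehat{\mathbf w})\le sc+2(1-s)(a+f)+\tau-f=\Psi_c(s,f).$$
Each negative point in $T$ has $\ell\ge1+q=1/s$, so (7) implies $f\le s(c-a)$. Since also $f\le\tau$ and $s\le1/2$, Lemma 1 bounds $\Psi_c(s,f)$ by $g_\tau(c)$.

*Case $q<-1$.* Here $\sigma=-1$. We use $\ell'\le1$ for the negative points outside $T$, and (8) for all other points. This gives
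$$F_\tau(\widehat{\mathbf w})\le sc+2(1-s)f+\tfrac12-f=\tfrac12+sc+(1-2s)f .$$
Each positive point outside $T$ has $\ell\ge2$, so $f\le a+f\le c/2$. The right-hand side is therefore at most $(1+c)/2\le g_\tau(c)$. □

One might hope to do much better by not insisting on the exact level $\tau$. The next result quantifies the gain from a larger level. Section 4 shows that the resulting ratio is optimal.

**Proposition 1** *Let $(\mathbf w,b)$ minimize $G$, and let $\theta\in[\tau,1/2]$ be a level. Set $q=q_\theta(\mathbf w)-b$ and $s=1/(1+(q)_+)$. Then $F_\theta(s\mathbf w)\le1-\theta+(\mathrm{OPT}-a)$, where $\mathrm{OPT}$ and $a$ still refer to the level $\tau$.*

*Proof.* Let $\beta=\mathrm{OPT}-a$ and $a'=1/2-\theta$, and define $T$, $f$ and $\ell'$ at level $\theta$. By (3) and (4),
$$\lambda\|\mathbf w\|^2+\mathbb E_-[(1+u)_+]+\mathbb E_+[(-u)_+]\le\beta .$$

Suppose first that $q\ge0$. Negative points in $T$ have $1+u\ge1$, so $f\le\beta$. Every negative point has $\ell'=s(1+u)_+$. Positive points have $\ell'\le1$ in $T$, and $\ell'\le 2-s+s(-u)_+$ outside $T$. Thus
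$$F_\theta(s\mathbf w)\le s\beta+(2-s)(a'+f)+\theta-f\le1-\theta+s\beta+(1-s)f\le1-\theta+\beta .$$

Suppose now that $q=-r<0$, so that $s=1$. Negative points have $\ell'\le(1+u)_++r$. If $r\le1$, positive points have $\ell'\le(-u)_++1-r$, and hence $F_\theta(\mathbf w)\le\beta+1/2$.

If $r>1$, positive points have $\ell'\le(-u)_+$ in $T$, and $\ell'=(-u)_+-(r-1)$ outside $T$. Negative points outside $T$ have $\ell'\le1$. Hence
$$F_\theta(\mathbf w)\le\beta-(a'+f)(r-1)+fr+\tfrac12-f\le\beta+\tfrac12 .$$
Since $1/2\le1-\theta$, the claim follows. □

### 3.3 Kernelized formulation

The function $G$ depends on $\mathbf w$ only through its norm and its scores on the sample. In a Hilbert space, its minimizer therefore lies in the span of the sample. With Gram matrix $\mathbf K$ and expansion coefficients $\boldsymbol\gamma$, the squared norm is $\boldsymbol\gamma^\top\mathbf K\boldsymbol\gamma$ and the vector of scores is $\mathbf K\boldsymbol\gamma$. Thus (3) remains a single QP, and Theorem 1 and Proposition 1 hold for any positive semi-definite kernel.

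## 4 Matching lower bounds

In the case $q>1$ of Theorem 1, a mass $f$ of negative points with high scores raises the quantile. The same total hinge loss could instead be carried by a few negative points with much higher scores, and these would not raise it. We show that it is NP-hard to decide whether the loss can be concentrated in this way. The encoding of Label Cover by linear equations follows [11, 6].

**Theorem 2** *Fix rationals $0<\tau\le\theta\le1/2$ and $C>0$, and fix $c\in[a,1]$ and $\epsilon\in(0,\tau)$. For samples in the unit ball, it is NP-hard to distinguish the following two cases.*

- *Yes: $\min_{\mathbf w}F_\tau(\mathbf w)\le c+\epsilon$.*
- *No: $F_{\theta'}(\mathbf w)\ge g_\tau(c)-(\theta-\tau)-\epsilon$ for every $\mathbf w$ and every level $\theta'\in[\epsilon,\theta]$.*

*Proof.* **Parameters.** By Lemma 1 and continuity, there are rationals $\beta\in(0,1-a]$ and $s\in(0,1/2)$ such that
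$$a+\beta\le c+\frac\epsilon2,\qquad f:=s\beta\le\tau,\qquad \Psi:=\Psi_{a+\beta}(s,f)\ge g_\tau(c)-\frac\epsilon2 .$$
We have $0<f<1/2$, and (5) gives
$$\Psi=(2-s)a+2(1-s)f+\tau\le1. \tag{9}$$
Let $d=\theta-\tau$, so that $0\le d\le a$. Choose $\delta\le\min\{f/4,\ 1/2-f,\ \epsilon/24\}$ with $1/\delta$ a positive integer. Take a Label Cover instance with soundness $\eta=\delta^7/32$ and label set $[R]$, and let $\xi=\delta^6/(56R)$. All these parameters are constants.

**Construction.** The weight vector $\mathbf w$ consists of a scalar $t$ and a vector $p_v\in\mathbb R^R$ for each vertex $v$. We specify a sample point by its score, which is a linear form in $\mathbf w$.

For $p\in\mathbb R^R$, let $(\pi_ep)(j)=\sum_{i:\pi_e(i)=j}p(i)$. Consider the constraints
$$p_v\ge0\ \text{ and }\ \sum_ip_v(i)=t\quad\text{for each vertex }v,\qquad p_{v'}=\pi_ep_v\quad\text{for each edge }e=(v,v'). \tag{10}$$
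Write them as $A_j(\mathbf w)\le0$ for $j\in[J]$, with two inequalities for each scalar equation. Let $L=(J+1)/(\delta\xi)$.

Let $e=(v,v')$ be a uniformly random edge. Independently, let $\omega\in\{0,1/\delta\}^R$ have independent coordinates, each nonzero with probability $\delta$. Each coordinate has mean $1$ and variance at most $1/\delta$. Define the random linear form $X=p_{v'}\cdot\omega$. It is uniformly distributed over a list, with repetitions, of polynomial length.

The sample has seven groups. The mass of a group is divided equally among its choices of $X$ or $j$.

| Group | Label | Score | Mass |
|---|---|---|---|
| 1 | $-$ | $0$ | $1/2-f-\delta$ |
| 2 | $-$ | $X$ | $f$ |
| 3 | $-$ | $st+LA_j(\mathbf w)$ | $\delta$ |
| 4 | $+$ | $st$ | $a-d+2\delta$ |
| 5 | $+$ | $st+(1-s)X$ | $d$ |
| 6 | $+$ | $2st$ | $f-4\delta$ |
| 7 | $+$ | $t$ | $\tau-f+2\delta$ |

All masses are non-negative and each label has total mass $1/2$. They can be realized exactly by a sample of polynomial size $n$ for which $\tau n$ and $\theta n$ are integers.

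To place the points in the unit ball, divide them by a polynomially bounded integer $D$. This amounts to multiplying weight vectors by $D$, and we continue to use the original coordinates. Finally, replicate the sample until
$$\lambda D^2(1+\nu)/s^2\le\delta, \tag{11}$$
where $\nu$ is the number of vertices. Since $\lambda=1/(2Cn)$, polynomially many copies suffice.

**Yes case.** Given a labeling that satisfies all edges, set $t=1/s$, and let $p_v$ be $t$ times the indicator vector of the label of $v$. Then (10) holds, and the regularization term is at most $\delta$ by (11). The variable $X$ is non-negative, has mean $t$, and is nonzero with probability $\delta$.

All positive points have score at least $1$. The points with score greater than $1$ have mass $\tau-2\delta+\delta(f+d)<\tau$. Hence $q_\tau(\mathbf w)=1$.

Groups 1, 6 and 7 have zero loss. Group 2 contributes $ft=\beta$. Each point of groups 3, 4 and 5 has loss at most $1$, and these groups have total mass $a+3\delta$. Therefore $F_\tau(\mathbf w)\le a+\beta+4\delta\le c+\epsilon$.

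**No case.** Fix $\mathbf w$ and a level $\theta'\in[\epsilon,\theta]$, and let $q=q_{\theta'}(\mathbf w)$. Since $g_\tau(c)\le1$, we may assume that $F_{\theta'}(\mathbf w)\le1$.

*Step 1: the constraints nearly hold.* Group 4 has mass at least $\delta$, so its loss forces $q-st\le1/\delta$. The $j$-th part of group 3 has mass $\delta/J$, so its loss forces $st+LA_j(\mathbf w)-q\le J/\delta$. Adding the two inequalities gives $A_j(\mathbf w)\le\xi$ for every $j$.

The positive part of $p_v$ is thus within $R\xi$ of $p_v$ in $\ell_1$ norm, and its coordinates sum to within $(R+1)\xi$ of $t$. Let $\mu_v$ be this positive part normalized to a probability vector, or any probability vector if the positive part is zero. Then
$$\|p_v-t\mu_v\|_1\le3R\xi,\qquad t\ge-(R+1)\xi\ge-\delta. \tag{12}$$
In particular,
$$|X-t\,\mu_{v'}\cdot\omega|\le3R\xi/\delta\le\delta/2. \tag{13}$$
The mean of $X$ is therefore at least $t-\delta/2$, and the loss of group 2 forces $t-q\le1/f\le1/\delta$. Together with $q-st\le1/\delta$ and (12), this gives $|t|\le4/\delta$.

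*Step 2: $X$ is concentrated.* The map $\pi_e$ does not increase the $\ell_1$ norm, and $\|p_{v'}-\pi_ep_v\|_1\le R\xi$. By (12),
$$|t|\,\|\mu_{v'}-\pi_e\mu_v\|_1\le7R\xi .$$
Label each vertex $v$ independently according to $\mu_v$. The expected fraction of satisfied edges is $\mathrm E_e[\mu_{v'}\cdot\pi_e\mu_v]$, and it is at most $\eta$. Hence
$$|t|\,\mathrm E_e\|\mu_{v'}\|_2^2\le|t|\eta+7R\xi .$$
By the independence of the coordinates of $\omega$,
$$\mathrm E_{e,\omega}\big[(t\,\mu_{v'}\cdot\omega-t)^2\big]\le\frac{t^2}{\delta}\,\mathrm E_e\|\mu_{v'}\|_2^2\le\frac{16\eta}{\delta^3}+\frac{28R\xi}{\delta^2}=\delta^4 .$$
Chebyshev's inequality and (13) now give $\Pr[|X-t|>\delta]\le4\delta^2\le\delta$.

*Step 3: the quantile is close to $t$.* Call a point *exceptional* if it belongs to group 3, or if it belongs to group 2 or 5 and has $|X-t|>\delta$. Exceptional points have mass at most $2\delta<\theta'$. Since $t\ge-\delta$, no other point has score above $t+\delta$.

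The non-exceptional points of groups 2, 5 and 7 have mass at least $\theta+\delta>\theta'$, and their scores are within $\delta$ of $t$. It follows that $|q-t|\le\delta$.

*Step 4: the loss is large.* Let $\bar t$ be the point of $[0,1]$ closest to $t$. Up to an additive error of $2\delta$, the loss of a point is at least

- $1-\bar t$ in group 1,
- $1+(1-s)\bar t$ in group 4,
- $1+(1-2s)\bar t$ in group 6,
- $1$ if it is a non-exceptional point of group 2, 5 or 7.

Summing with the masses in the table gives $F_{\theta'}(\mathbf w)\ge\Lambda(\bar t)-11\delta$, where
$$\Lambda(r)=(\tfrac12-f)(1-r)+(a-d)\big(1+(1-s)r\big)+f\big(1+(1-2s)r\big)+\theta .$$
The function $\Lambda$ is affine, with $\Lambda(0)=1$ and, by (9), $\Lambda(1)=\Psi-(1-s)d$. Consequently,
$$F_{\theta'}(\mathbf w)\ge\Psi-d-11\delta\ge g_\tau(c)-d-\epsilon. \qquad\square$$

**Corollary 1 (Approximability of AATP)** *Assume P ≠ NP, and fix rationals $\tau\in(0,1/2]$ and $C>0$. Each of the following guarantees is achieved in polynomial time. None can be improved by a fixed amount in polynomial time, even for samples in the unit ball.*

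1. *For any fixed $c\in(a,1]$, a value at most $g_\tau(c)$ whenever $\mathrm{OPT}\le c$.*
2. *Additive error $1/2$.*
3. *For $\tau<1/2$, approximation ratio $(2-2\tau)/(1-2\tau)$. For $\tau=1/2$, no constant ratio is achievable.*
4. *A fraction $2\tau/(1+2\tau)$ of the optimal improvement $F_\tau(0)-\mathrm{OPT}$.*
5. *For $\tau<1/2$, ratio $(2-2\theta)/(1-2\tau)$ with respect to $\mathrm{OPT}$, when the output may be evaluated at any level in $[\theta_0,\theta]$, for fixed levels $0<\theta_0\le\tau\le\theta\le1/2$.*

*Proof.* Theorem 1 and Lemma 1 give guarantees 1 to 4, and Proposition 1 gives guarantee 5. For the optimality of the first, apply Theorem 2 with $\theta=\tau$ at a point slightly below $c$, and use the continuity of $g_\tau$. For the others, apply it at $c=a$, where it separates $a+\epsilon$ from $1-\theta-\epsilon$, taking $\theta=\tau$ in items 2 to 4. □

## 5 Other losses and running time

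Could another loss make the problem easier, and how much time does a better ratio cost? Let $\tau<1/2$. Let $\phi\colon\mathbb R\to[0,\infty)$ be convex and non-increasing, with $\phi(0)=1$ and $\phi(u)\to0$ as $u\to+\infty$. Define $F^\phi_\tau$ by using $\phi$ in place of the hinge loss in (1), and let $\mathrm{OPT}^\phi$ be its minimum. As before, $a\le\mathrm{OPT}^\phi\le1$. Set
$$H=\min_{\sigma\ge0}\Big[a\,\phi(-\sigma)+\tfrac12\phi(\sigma)\Big],\qquad \alpha_\phi=\frac{\tau+H}{a}. \tag{14}$$
The minimum is attained because $\phi(-\sigma)\to\infty$ as $\sigma\to\infty$. From now on, $\sigma$ denotes a minimizer. Convexity gives $\phi(\sigma)+\phi(-\sigma)\ge2$, so $2a\le H\le a+1/2$.

We first show that the ratio $\alpha_\phi$ is achieved by rescaling the solution of a convex problem that does not involve $\tau$ at all.

**Theorem 3** *Suppose that $c\ge a$ and $\lambda\|\mathbf w\|^2+\mathbb E[\phi(y(\mathbf w\cdot\mathbf z-b))]\le c$. Let $q=q_\tau(\mathbf w)-b$. Set $s=1/2$ if $q\le0$, and $s=\sigma/(\sigma+q)$ otherwise. Then $F^\phi_\tau(s\mathbf w)\le\alpha_\phi c$. In particular, if $(\mathbf w,b)$ minimizes the regularized $\phi$-loss with a free offset, then $F^\phi_\tau(s\mathbf w)\le\alpha_\phi\mathrm{OPT}^\phi$.*

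*Proof.* Define $u$, $T$ and $f$ as in Theorem 1. Let $K=H/a$, so that $K\ge\max(2,\phi(-\sigma))$ and $\alpha_\phi=K+\tau/a\ge1+1/(2a)$.

Suppose that $q\le0$. The positive points outside $T$ show that $a\phi(q)\le c$, and we also have $\phi(-q)\le1\le c/a$. Averaging the inequality $\phi(y(u-q)/2)\le\frac12\phi(yu)+\frac12\phi(-yq)$ gives
$$F^\phi_\tau(\mathbf w/2)\le\frac c2+\frac{\phi(q)+\phi(-q)}4\le\frac c2+\frac c{2a}\le\alpha_\phi c .$$

Suppose now that $q>0$. If $\sigma=0$, then $s=0$ and $F^\phi_\tau(0)=1=\tau+H\le\alpha_\phi c$. Otherwise, write $s(u-q)=su+(1-s)(-\sigma)$. Bound the loss by $1$ for the positive points in $T$, and by convexity for all other points. Using $1-s=sq/\sigma$, we obtain
$$
\begin{aligned}
F^\phi_\tau(s\mathbf w)&\le sc+(1-s)\Big[(a+f)\phi(-\sigma)+\tfrac12\phi(\sigma)\Big]+\tau-f\\
&\le\tau+sc+(1-s)H+sB,\qquad\text{where } B=f\,\frac q\sigma\,\big(\phi(-\sigma)-1\big).
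\end{aligned}
$$
The negative points in $T$ show that $f\le f\phi(-q)\le c$. If $q\ge\sigma$, convexity gives $B\le f(\phi(-q)-1)\le c$. If $q<\sigma$, then $B\le f(K-1)$. In both cases $B\le(K-1)c$, and so
$$F^\phi_\tau(s\mathbf w)\le\tau+sKc+(1-s)Ka\le\tau+Kc\le\alpha_\phi c .$$
The last statement of the theorem follows by taking $c=\mathrm{OPT}^\phi$. □

The matching lower bound encodes a $k$-element solution by a vector of norm $O(\sqrt k)$, as in the reduction from Clique in [8]. Here the quantile turns a difference of a single sample point into the full approximation gap.

**Theorem 4** *Fix $\phi$, a rational $\tau\in(0,1/2)$ and $\epsilon>0$. For samples in the unit ball, consider the problem of distinguishing $\mathrm{OPT}^\phi\le a+\epsilon$ from $\mathrm{OPT}^\phi\ge\tau+H-\epsilon$. This problem is NP-hard for every fixed rational $C>0$. If $\lambda$ is part of the input and ETH holds, it cannot be solved in time $h(1/\lambda)\,|S|^{o(1/\lambda)}$ for any computable $h$.*

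*Proof.* We may assume that $\epsilon$ is rational. For all sufficiently small $s,\delta>0$,
$$(a-\delta)\,\phi(-(1-s)t)+\tfrac12\phi(t)\ge H-\epsilon/2\qquad\text{for all }t\ge0. \tag{15}$$
Indeed, for $s\le1/2$ and $\delta\le a/2$, the first term exceeds $H$ outside a fixed bounded interval of $t$. On that interval, the left-hand side converges uniformly to the function minimized in (14).

Fix such a rational $s\le1/2$. Then fix an integer $t_0\ge1$ with $\phi(st_0)\le\epsilon/4$. Finally, fix $\delta<\min(a,\tau)$ satisfying (15) and $\delta\phi(-4t_0)\le\epsilon/4$.

Let $(V,\mathcal E)$ be a graph and let $1\le k\le|V|$. Choose an even $n$ with $\tau n$ an integer and $|V|+|\mathcal E|\le\delta n$. The weight vector is $(t,p)\in\mathbb R\times\mathbb R^V$. All $n/2$ negative points have score $0$. The positive points are:

- a *test point* with score $3(t-p_v)$ for each vertex $v$;
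- a *test point* with score $3(p_v+p_{v'}-t)$ for each edge $vv'$;
- $\tau n-1-(|V|-k)$ points with score $t$;
- $an+1-k-|\mathcal E|$ points with score $st$.

There are $n/2$ of them. The last two groups have masses in $[\tau-\delta,\tau]$ and $[a-\delta,a]$, respectively. Dividing all points by $6$ places them in the unit ball. We require
$$36\lambda t_0^2(k+1)\le\epsilon/4. \tag{16}$$

Suppose that there is an independent set of size $k$. Take $t=t_0$, and let $p$ be $t_0$ times the indicator vector of that set. Exactly $\tau n-1$ scores exceed $st_0$, so the quantile is $st_0$. The points with score $st_0$ contribute at most $a$ to the loss. Test points have margin at least $-4t_0$, and all remaining points have margin at least $st_0$. With (16), this gives
$$\mathrm{OPT}^\phi\le a+\delta\phi(-4t_0)+\phi(st_0)+\epsilon/4\le a+\epsilon .$$

Suppose now that there is no such set, and fix any $(t,p)$. Let $U=\{v:p_v>2t/3\}$, and let $e(U)$ be the number of edges inside $U$. Deleting one endpoint of each such edge leaves an independent set, so $|U|-e(U)\le k-1$. The test points of vertices outside $U$ and of edges inside $U$ have score at least $t$, and there are at least $|V|-k+1$ of them. Hence at least $\tau n$ sample points have score at least $t$.

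If $t\ge0$, only test points can have score above $t$. There are fewer than $\tau n$ test points, so the quantile equals $t$. By (15), the loss is at least $\tau-\delta+H-\epsilon/2\ge\tau+H-\epsilon$.

If $t<0$, only test points can have positive score, so the quantile is $0$. Every other point then has loss at least $1$, and the total is at least $1-\delta\ge\tau+H-\epsilon$.

For fixed $C$, condition (16) holds once $n$ is polynomially large, and NP-hardness follows from that of Independent Set. If $\lambda$ is part of the input, choose it to give equality in (16). Then $1/\lambda=\Theta(k)$, and the second claim follows from [7]. □

Thus, for each such loss, the ratio $\alpha_\phi$ cannot be improved in polynomial time unless P = NP. Since $H\ge2a$, with equality for the hinge loss, no loss in this class admits a better ratio than the one chosen in [5].

| Loss $\phi(u)$ | $a\,\alpha_\phi=\tau+H$ |
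|---|---|
| $(1-u)_+$ | $1-\tau$ |
| $(1-u)_+^2$ | $1-\tau^2/(1-\tau)$ |
| $e^{-u}$ | $\tau+\sqrt{1-2\tau}$ |

For the last two losses and small $\tau$, it is NP-hard to improve on the value of the zero vector by more than $O(\tau^2)$, even when the optimum is less than half that value.

The exponent $1/\lambda$ in Theorem 4 is also tight. This follows from the perceptron argument [16] combined with enumeration, in the spirit of [4].

**Proposition 2** *Let the sample lie in the unit ball and let $\epsilon\in(0,1)$ be rational. Solving at most $(2n+1)^{1/(\lambda\epsilon^2)}$ QPs yields a list of vectors, one of which has objective value at most $\mathrm{OPT}^\phi+\epsilon\,\phi(-4)$.*

*Proof.* Let $\mathbf w^*$ be optimal, so that $\|\mathbf w^*\|^2\le1/\lambda$. Start from $\mathbf v=0$. While some $i$ has $|(\mathbf w^*-\mathbf v)\cdot\mathbf z_i|>\epsilon$, add $\pm\epsilon\mathbf z_i$ to $\mathbf v$, using the sign of that inner product. Each step decreases $\|\mathbf w^*-\mathbf v\|^2$ by more than $\epsilon^2$. The process therefore stops at a sum of $\lfloor1/(\lambda\epsilon^2)\rfloor$ elements of $\{0,\pm\epsilon\mathbf z_1,\ldots,\pm\epsilon\mathbf z_n\}$.

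Enumerate all such sums $\mathbf v$. For each one, find the vector $\mathbf w$ of least norm with $|(\mathbf w-\mathbf v)\cdot\mathbf z_i|\le\epsilon$ for all $i$, and add $(1-\epsilon)\mathbf w$ to the list.

For the sum produced by the process, $\mathbf w^*$ is feasible, so $\|\mathbf w\|\le\|\mathbf w^*\|$. The scores of $\mathbf w$ and $\mathbf w^*$ differ by at most $2\epsilon$, and so do their quantiles. A point with margin $\rho$ under $\mathbf w^*$ thus has margin at least $(1-\epsilon)\rho-4\epsilon$ under $(1-\epsilon)\mathbf w$. By convexity and monotonicity, its loss is at most $\phi(\rho)+\epsilon\phi(-4)$. □

## 6 Conclusion

Assuming P ≠ NP, we determined the polynomial-time approximation curve of the AATP objective at every fixed rational level $\tau\le1/2$. The curve is attained by a single QP and a rescaling, so solving one QP per training point, or polynomially many, cannot give a better worst-case guarantee. For $\tau<1/2$, the gap shrinks only linearly when the level is relaxed, and no other convex non-increasing loss vanishing at infinity has a smaller ratio. Under ETH, obtaining a better ratio at level $\tau$ on data in the unit ball requires time comparable to enumerating $\Theta(1/\lambda)$-tuples of training points.

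For losses other than the hinge loss we determined the optimal ratio but not the whole curve. It also remains open which natural assumptions on the data make near-optimal solutions efficiently computable.
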